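# A short proof of consistency for the conservative and consistent calibration set

Claude

*Autonomous unpublished manuscript*

**Summary.** Plumlee (2019) constructed a confidence set for the best parameter of an inexact computer model and showed that it eventually excludes each suboptimal parameter. This paper gives a short proof of that theorem. Each squared residual is bounded below by a suitable tangent line, after which the law of large numbers and one variance calculation finish the argument. No eigenfunction expansion, matrix inversion or uniform law for the squared loss is used. The proof needs fewer assumptions, covers both approximations to the set and allows the norm bound to grow with the sample size. An example shows that the constant in the underlying lower bound is sharp.

*Keywords*: Confidence set; Frequentist; Model discrepancy; Reproducing kernel; Uncertainty quantification

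## 1. Introduction

A computer model usually has parameters that must be chosen by comparing its output with noisy measurements of a real system. This task is known as calibration. It is complicated by the fact that the model is seldom exactly right. Even the best parameter leaves a discrepancy, and a flexible description of that discrepancy can let a poor parameter fit the data as well as a good one.

One line of research treats the problem in a Bayesian way. Kennedy and O'Hagan (2001) gave the discrepancy a Gaussian process prior, and Tuo and Wu (2016) showed that the resulting calibration can depend on that prior even in the limit. Plumlee (2017) and Xie and Xu (2021) tied the inference to the parameter of smallest integrated squared error. A second line is frequentist and rests on large sample approximations. It includes Tuo and Wu (2015), Wong *et al.* (2017) and, for model validation, Li *et al.* (2026).

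The conservative and consistent set of Plumlee (2019) combines a finite sample guarantee with a large sample one:

(a) *confidence*, meaning that each best parameter is retained with probability at least $1-\alpha$, whatever the design;

(b) *consistency*, meaning that each other parameter is retained with probability tending to 0.

Property (a) is immediate from the construction. Property (b), theorem 5 of that paper, is the substantial result. Its difficulty is that an empirical sum of squares must be bounded below over an infinite dimensional class of discrepancies. This paper replaces the sum of squares by an affine lower bound before any limit is taken. The bound is determined by an intercept and a slope, and both are averages of independent terms.

Section 2 fixes the notation and Section 3 recalls the set. Section 4 contains the whole proof of consistency. Section 5 compares it with other arguments and credits its ingredients. Sections 6 and 7 give an example and some closing remarks.

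## 2. Setting and notation

The setting is that of Plumlee (2019), with the conditions that the proof does not need left out.

### 2.1. Data and stochastic assumptions

The observations are

$$Y_i=y(x_i)+e_i,\qquad i=1,\ldots,n,$$

where the inputs lie in a measurable space $\mathbb X$ and $y$ is the response of the real system. The errors are independent of each other and of the inputs. For a fixed $\alpha\in(0,1)$, the number $q_n(\alpha)$ satisfies

$$\mathbb P\Big\{\sum_{i=1}^n e_i^2\leqslant q_n(\alpha)\Big\}=1-\alpha. \tag{1}$$

### 2.2. Definition of the parameter

The computer model is a family of functions $f_\theta:\mathbb X\to\mathbb R$ indexed by an arbitrary set $\Theta$. Given a measure $\mu$ on $\mathbb X$, the score and its empirical counterpart are

$$l(h,f)=\int(h-f)^2\,\mathrm d\mu,\qquad \hat l(\text{data},f)=\frac1n\sum_{i=1}^n\{Y_i-f(x_i)\}^2 .$$

*Definition 1.* $\Theta^*$ is the set of minimizers of $\theta\mapsto l(y,f_\theta)$.

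*Assumption 1.* The measure $\mu$ is finite, and $y$ and each $f_\theta$ are bounded and measurable.

## 3. The conservative and consistent set

### 3.1. Admissible discrepancies

Let $H$ be the reproducing kernel Hilbert space of a kernel $\kappa$, so that $\langle d,\kappa(\cdot,x)\rangle=d(x)$ for $d\in H$.

*Assumption 2.* The kernel is jointly measurable and $K=\sup_x\kappa(x,x)$ is finite.

Every $d\in H$ is then measurable and satisfies $|d(x)|\leqslant K^{1/2}\|d\|$. For a fixed $\eta>0$, put $D=\{d\in H:\|d\|\leqslant\eta\}$. The discrepancies under which $\theta$ would be optimal form the set

$$I(\theta)=\{d\in D: l(f_\theta+d,f_\theta)\leqslant l(f_\theta+d,f_t)\text{ for all }t\in\Theta\}.$$

### 3.2. The set and its coverage

The conservative and consistent set is

$$\mathrm{CCS}_n=\Big\{\theta\in\Theta:\inf_{d\in I(\theta)}\hat l(\text{data},f_\theta+d)\leqslant\frac{q_n(\alpha)}n\Big\}. \tag{2}$$

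Plumlee (2019) writes a minimum and takes the ball in a dense subspace of $H$. Definition (2) can only give a larger set, so the exclusion results below apply to the original set too. The coverage result and its proof are Plumlee's and are recalled for completeness.

**Theorem 1.** If $\theta\in\Theta^*$ and $y-f_\theta\in D$, then $\mathbb P(\theta\in\mathrm{CCS}_n)\geqslant1-\alpha$ for every $n$.

*Proof.* Optimality of $\theta$ puts $d=y-f_\theta$ in $I(\theta)$. For this $d$ the empirical score is $n^{-1}\sum_i e_i^2$, and equation (1) applies. □

## 4. Consistency

Two sampling conditions are needed, both taken from Plumlee (2019).

*Assumption 3.* The errors are identically distributed, with mean 0 and finite variance $\sigma^2$.

*Assumption 4.* The inputs are independent with common distribution $\nu$, and $\mu\leqslant M\nu$ for a constant $M$.

Write $\rho=\mathrm d\mu/\mathrm d\nu$, chosen so that $0\leqslant\rho\leqslant M$. This density is positive $\mu$-almost everywhere.

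The first result bounds the empirical score on a half-space of discrepancies.

**Lemma 1.** Let assumptions 1–4 hold. Fix $\theta\in\Theta$, $\Delta>0$ and a bounded measurable function $g$ with $V=\int g^2\rho\,\mathrm d\mu>0$. There are non-negative random variables $\mathcal A_n=o_p(1)$ and $\mathcal B_n=O_p(n^{-1/2})$ such that, simultaneously for all $d\in H$ with

$$2\int g\,(y-f_\theta-d)\,\mathrm d\mu\geqslant\Delta, \tag{3}$$

we have

$$\hat l(\text{data},f_\theta+d)\geqslant\sigma^2+\frac{\Delta^2}{4V}-\mathcal A_n-\|d\|\,\mathcal B_n. \tag{4}$$

*Proof.* Put $c=\Delta/(2V)$ and

$$u_i=e_i+c\,g(x_i)\rho(x_i),$$

so that $\mathbb E(u_i^2)=\sigma^2+c^2V$. Apply $z^2\geqslant2u_iz-u_i^2$ to the residual $z=Y_i-f_\theta(x_i)-d(x_i)$ and average over $i$. By the reproducing property,

$$\hat l(\text{data},f_\theta+d)\geqslant a_n-2\langle b_n,d\rangle, \tag{5}$$

where

$$a_n=\frac1n\sum_{i=1}^n\big[2u_i\{Y_i-f_\theta(x_i)\}-u_i^2\big],\qquad b_n=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=u_i\,\kappa(\cdot,x_i).$$

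Neither average depends on $d$, and both converge. The law of large numbers gives $a_n\to a=\mathbb E(a_1)$ in probability. Let $b\in H$ represent the bounded linear functional $h\mapsto\mathbb E\{u_1h(x_1)\}$, so that $\mathbb E\langle Z_i,h\rangle=\langle b,h\rangle$ for all $h\in H$. For $i\neq j$, conditioning on $(x_j,e_j)$ gives $\mathbb E\langle Z_i,Z_j\rangle=\mathbb E\langle b,Z_j\rangle=\|b\|^2$. Hence

$$\mathbb E\|b_n-b\|^2=\frac{\mathbb E\|Z_1\|^2-\|b\|^2}{n}\leqslant\frac{K(\sigma^2+c^2V)}n. \tag{6}$$

It remains to evaluate the limit of the right-hand side of inequality (5). The error $e_1$ is centred and independent of $x_1$, and $\rho\,\mathrm d\nu=\mathrm d\mu$. So, under condition (3),

$$\begin{aligned}
a-2\langle b,d\rangle&=2\,\mathbb E\big[u_1\{e_1+(y-f_\theta-d)(x_1)\}\big]-\mathbb E(u_1^2)\\
&=\sigma^2+2c\int g\,(y-f_\theta-d)\,\mathrm d\mu-c^2V\\
&\geqslant\sigma^2+c\Delta-c^2V=\sigma^2+\frac{\Delta^2}{4V}.
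\end{aligned}$$

Inequality (4) follows from inequality (5) and the Cauchy–Schwarz inequality, with $\mathcal A_n=|a_n-a|$ and $\mathcal B_n=2\|b_n-b\|$. □

The main theorem follows because any one better parameter confines $I(\theta)$ to such a half-space.

**Theorem 2.** Under assumptions 1–4, $\mathbb P(\theta\in\mathrm{CCS}_n)\to0$ for every $\theta\in\Theta\setminus\Theta^*$.

*Proof.* Choose $t\in\Theta$ with $\Delta=l(y,f_\theta)-l(y,f_t)>0$ and put $g=f_t-f_\theta$. Since $\Delta>0$, the function $g$ is not $\mu$-almost everywhere 0, so $V>0$. For bounded measurable $h$,

$$l(h,f_\theta)-l(h,f_t)=\int g\,(2h-f_\theta-f_t)\,\mathrm d\mu .$$

This equals $\Delta$ at $h=y$, and it is at most 0 at $h=f_\theta+d$ when $d\in I(\theta)$. Subtracting gives condition (3). Since $\|d\|\leqslant\eta$, lemma 1 yields

$$\inf_{d\in I(\theta)}\hat l(\text{data},f_\theta+d)\geqslant\sigma^2+\frac{\Delta^2}{4V}-\mathcal A_n-\eta\mathcal B_n. \tag{7}$$

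Let $\epsilon=\Delta^2/(8V)$. By the law of large numbers $\mathbb P\{\sum_ie_i^2\leqslant n(\sigma^2+\epsilon)\}\to1$, so equation (1) forces $q_n(\alpha)/n\leqslant\sigma^2+\epsilon$ for all large $n$. For such $n$, the event $\theta\in\mathrm{CCS}_n$ implies that $\mathcal A_n+\eta\mathcal B_n\geqslant\epsilon$, and the probability of this tends to 0. □

The last event is measurable, so the conclusion holds in outer probability even if the infimum in definition (2) is not measurable.

Theorem 2 contains theorem 5 of Plumlee (2019). That theorem also assumes that $\kappa$ is continuous, that $\Theta^*$ is non-empty and that $\sup_\theta\|y-f_\theta\|$ is finite. Here $y-f_\theta$ need not belong to $H$ at all.

Plumlee (2019) also introduced two approximations for computation. The discretized set $\mathrm{CCSD}_n$ imposes the constraints in $I(\theta)$ only for $t$ in a fixed finite set $T\subset\Theta$. The local set $\mathrm{CCSL}_n$ replaces $I(\theta)$ by

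$$\mathrm{IL}(\theta)=\Big\{d\in D:\int d\,\nabla f_\theta\,\mathrm d\mu=0\Big\},$$

where the gradient is with respect to $\theta$. The next two results contain corollary 1 and theorem 6 of that paper. The third allows the norm bound to be estimated. All three are proved in Appendix A.

**Corollary 1.** Under assumptions 1–4, if some $t\in T$ has $l(y,f_t)<l(y,f_\theta)$, then $\mathbb P(\theta\in\mathrm{CCSD}_n)\to0$.

**Corollary 2.** Let assumptions 1–4 hold and let $\Theta\subset\mathbb R^p$ be open. Suppose that $f_\theta(x)$ is differentiable in $\theta$, with gradient bounded over $\Theta\times\mathbb X$. Suppose also that

$$l(y,f_{(1-s)\theta+st})\leqslant(1-s)\,l(y,f_\theta)+s\,l(y,f_t)$$

whenever $0\leqslant s\leqslant1$ and the three parameters lie in $\Theta$. Then $\mathbb P(\theta\in\mathrm{CCSL}_n)\to0$ for every $\theta\in\Theta\setminus\Theta^*$.

**Corollary 3.** Theorem 2 and corollaries 1 and 2 remain true when $\eta$ is replaced by any non-negative, possibly data-dependent, $\hat\eta_n=o_p(n^{1/2})$.

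## 5. Connections and contrasts with other arguments

### 5.1. The original proof

Appendix B of Plumlee (2019) is the only earlier proof of the theorem that we know of. It expands the empirical score into the noise sum of squares, two cross-terms and a quadratic term, and it devotes a lemma to each of the last three. One cross-term is handled by a Mercer expansion. The quadratic term needs a second Mercer expansion, limits for two kernel averages, the inverse of a $2\times2$ Gram matrix and a constrained quadratic programme.

Two ideas are kept from that proof: using just one of the constraints in $I(\theta)$, and weighting $f_t-f_\theta$ by $\mathrm d\mu/\mathrm d\nu$. The new step is to add this weighted function to the noise and use the sum $u_i$ as the point of tangency. The noise and the lack of fit are then controlled together by calculation (6), and no term quadratic in $d$ remains.

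### 5.2. Uniform laws of large numbers

A standard alternative would be to show that the empirical score converges uniformly over $D$ and then to bound its limit below. This requires uniform control of both

$$\frac1n\sum_{i=1}^ne_i\,d(x_i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n(y-f_\theta-d)^2(x_i).$$

The first is calculation (6) with $c=0$. The second calls for a further argument, such as symmetrization and contraction (Bartlett and Mendelson, 2002) or Hilbert–Schmidt convergence of the empirical covariance operator (Rosasco *et al.*, 2010).

Lemma 1 shows that the first calculation alone suffices once $e_i$ is changed to $u_i$. There is also a quantitative gain. Applied directly, the tools for the quadratic term give an error of order $\eta^2n^{-1/2}$ for large $\eta$. The corresponding error in inequality (7) is of order $\eta n^{-1/2}$, which is what gives corollary 3.

### 5.3. Linearization and importance weights

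The individual tools in lemma 1 are well known. Linearizing a convex loss so that only a Hilbert space valued mean must be controlled is the basis of stability proofs for support vector machines (Zhang, 2001; Steinwart and Christmann, 2008; Steinwart *et al.*, 2009). These are the closest precedents for the method. There the tangent is taken at a regularized population minimizer, whereas here it is written down from one violated constraint and no minimizer is needed.

Convergence of importance-weighted kernel means underlies kernel mean matching (Huang *et al.*, 2007). The weight $g\rho$ is the Riesz representer in $L^2(\nu)$ of $h\mapsto\int gh\,\mathrm d\mu$, and weighting residuals by such a representer is standard in the estimation of linear functionals (Hirshberg and Wager, 2021).

## 6. Example

The constant in inequality (7) cannot be improved. Let $\mathbb X$ be a single point, with unit mass under both $\mu$ and $\nu$. Take $\kappa=1$, $\eta=1$, $y=0$, $\Theta=\{0,1\}$, $f_\theta=\theta$ and normal errors. For $\theta=1$ and $t=0$ we have $\Delta=V=1$ and

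$$I(1)=\{d\in[-1,1]:d^2\leqslant(1+d)^2\}=[-\tfrac12,1].$$

Writing $r=1+d$,

$$\inf_{d\in I(1)}\hat l(\text{data},f_1+d)=\min_{1/2\leqslant r\leqslant2}\Big(\frac1n\sum_{i=1}^ne_i^2-\frac{2r}n\sum_{i=1}^ne_i+r^2\Big)\to\sigma^2+\frac14$$

in probability. This limit is exactly $\sigma^2+\Delta^2/(4V)$.

The example also shows that a factor of 4 is missing from the denominator in lemma 1 of Plumlee (2019). With $M=2$, that statement would give the lower bound $\sigma^2+\frac12$. The consistency theorem is unaffected, because it uses only positivity of the gap.

The corrected bound follows from inequality (7). That paper assumes the strict inequality $\mu(A)<M\nu(A)$ for sets with $\nu(A)>0$. This gives $\rho<M$ almost everywhere and hence $V<M\int g^2\,\mathrm d\mu$. So, for $\theta\notin\Theta^*$ and $\theta^*\in\Theta^*$, with probability tending to 1,

$$\inf_{d\in I(\theta)}\hat l(\text{data},f_\theta+d)\geqslant\sigma^2+\frac{\{l(y,f_\theta)-l(y,f_{\theta^*})\}^2}{4M\int(f_\theta-f_{\theta^*})^2\,\mathrm d\mu}.$$

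## 7. Concluding remarks

The proof separates the conditions behind the two guarantees. The coverage theorem asks that the ball $D$ contain the true discrepancy. Consistency asks of $D$ only that its kernel be bounded and measurable and that its radius be $o_p(n^{1/2})$. A misspecified kernel may therefore cost coverage, but it does not cost consistency.

Like the original theorem, the results concern one suboptimal parameter at a time and assume that the computer model can be evaluated exactly. Emulation error is not treated here.

## Appendix A: Proofs of the corollaries in Section 4

### A.1. Proof of corollary 1

The proof of theorem 2 uses only the norm bound and the constraint generated by one better parameter $t$. Choose this $t$ in $T$.

### A.2. Proof of corollary 2

Choose $t\in\Theta$ with $\Delta=l(y,f_\theta)-l(y,f_t)>0$ and put $g=(t-\theta)^{\mathrm T}\nabla f_\theta$. Since $\Theta$ is open, the convexity condition gives

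$$\frac{l(y,f_\theta)-l(y,f_{\theta+s(t-\theta)})}{s}\geqslant\Delta$$

for all small $s>0$. By the mean value theorem and the bound on the gradient, the difference quotients of the integrand are uniformly bounded. Letting $s\to0$ and using dominated convergence,

$$2\int g\,(y-f_\theta)\,\mathrm d\mu\geqslant\Delta .$$

In particular $g$ is not $\mu$-almost everywhere 0, so $V>0$. Every $d\in\mathrm{IL}(\theta)$ has $\int g\,d\,\mathrm d\mu=0$ and therefore satisfies condition (3). Lemma 1 gives inequality (7) with $\mathrm{IL}(\theta)$ in place of $I(\theta)$, and the last paragraph of the proof of theorem 2 applies unchanged.

### A.3. Proof of corollary 3

Inequality (4) holds simultaneously for all $d$ in the half-space, whatever their norm. Thus inequality (7) and its two analogues hold with $\hat\eta_n$ in place of $\eta$, and $\hat\eta_n\mathcal B_n=o_p(n^{1/2})\,O_p(n^{-1/2})=o_p(1)$.

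### A.4. The finite programmes

Plumlee (2019) defines the two approximate sets through finite programmes, numbered (5) and (6) there. We check that the corollaries apply to those definitions.

Put $v_i=\kappa(\cdot,x_i)$ for $i\leqslant n$, and let $v_{n+j}\in H$ represent $h\mapsto\int g_jh\,\mathrm d\mu$. Here $g_j=f_{t_j}-f_\theta$ with $t_j\in T$ in the discretized case, and $g_j=\partial f_\theta/\partial\theta_j$ in the local case. Let $\Gamma$ be the Gram matrix of the $v_k$, which the programmes take to be invertible.

Both programmes minimize $n^{-1}\sum_{i\leqslant n}\{Y_i-f_\theta(x_i)-\delta_i\}^2$ subject to $\delta^{\mathrm T}\Gamma^{-1}\delta\leqslant\eta^2$. The discretized programme adds the constraints $\delta_{n+j}\leqslant\frac12\int g_j^2\,\mathrm d\mu$. The local programme sets $\delta_{n+j}=0$ and eliminates these co-ordinates by block inversion; the sign of $\delta$ is then immaterial.

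For a feasible $\delta$, the function $d=\sum_k(\Gamma^{-1}\delta)_kv_k$ has $\langle d,v_k\rangle=\delta_k$ and $\|d\|^2=\delta^{\mathrm T}\Gamma^{-1}\delta$. It therefore meets the corresponding constraints of Section 4 and has the same objective value. Hence the sets defined by the programmes are contained in $\mathrm{CCSD}_n$ and $\mathrm{CCSL}_n$ respectively.
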